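# Order-Optimal Scheduling for Distributed Least Squares via Back-and-Forth Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent distributed least squares algorithm meets a bandwidth limit by splitting each agent's estimate into $q$ portions and broadcasting them cyclically. We ask in which order the portions should be sent. When every second sweep is reversed, we prove exponential convergence under explicit conditions that involve the data only through a norm bound. For fixed gains, these conditions allow step sizes of order $q^{-2/3}$. We then prove that no periodic sequence of sweep orders, however long, improves the worst-case condition by more than an absolute constant. A counterexample shows that the cyclic order is not optimal.

## I. Introduction

Distributed solvers for linear algebraic equations (LAEs) usually exchange vectors as long as the solution. To limit the packet size, one can send the entries in turn [2], or send projections onto persistently exciting directions [3]. Both methods concern LAEs that have an exact solution. For distributed optimization, randomly refreshed directions [4] and random masks with a server [5] have also been studied.

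Liu [1] obtains least squares (LS) solutions by combining a cyclic schedule with a proportional-integral law related to [6]. Convergence is proved there for small step sizes, provided that a centralized matrix is diagonalizable. The explicit step-size bound involves the eigenvectors of that matrix and a sum that grows exponentially in $q$. It is also noted in [1] that other periodic schedules can be used. However, the analysis rests on a period average, which does not see the order of transmission.

In this work, we determine the best order up to a constant. Reversal is an old device. It increases the accuracy of splitting methods [7] and speeds up shuffled gradient descent on quadratics [8], although it does not repair the worst case of cyclic coordinate descent [9]. We know of no earlier result on the optimal order of a communication schedule in this setting.

The contributions are as follows.

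1. For the back-and-forth schedule, we give an explicit convergence condition. It needs neither diagonalizability nor a rank assumption (Theorem 1).
2. We prove that this condition is optimal up to an absolute constant among all sweep schedules. The same data matrix defeats all of them (Theorem 2).
3. For comparison, we show that the cyclic schedule can fail well inside this region (Proposition 1).

Section II formulates the problem. Section III proves convergence, and Section IV proves the converse results. Section V contains two technical lemmas, and Section VI concludes.

## II. Preliminaries

*Notations.* Norms are Euclidean or induced. The symbols $M^*$ and $M^\dagger$ denote the conjugate transpose and the pseudo-inverse. We write $e_j$ for the coordinate vectors of $\mathbb R^q$, $\mathbf 1$ for the all-ones vector, and $\Pi=\mathbf 1\mathbf 1^\top/q$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

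*Graph theory.* The agents communicate over a connected undirected graph with neighbor sets $\mathcal N(i)$ and Laplacian $L$. We fix a bound $\bar\lambda\ge\|L\|$. For rings, we take $\bar\lambda=4$. Every open subinterval of $(0,4)$ contains a Laplacian eigenvalue of every sufficiently long ring.

*Problem formulation.* Agent $i$ knows the rows $A_i=[A_{i1}\ \cdots\ A_{iq}]$ and the entries $b_i$ of an LAE $Ax=b$, where $q\ge2$. Its estimate $x_i$ has portions $x_{i1},\dots,x_{iq}$.

A *sweep schedule* is a periodic map $\sigma:\mathbb Z\to\{1,\dots,q\}$ that is a bijection on each block $\{lq,\dots,lq+q-1\}$. Its period is arbitrary. The *cyclic* schedule repeats $1,\dots,q$, and the *back-and-forth* schedule repeats $1,\dots,q,q,\dots,1$.

At iteration $k$, only portion $\sigma(k)$ is broadcast. Let $v_{ij}=\sum_{l\in\mathcal N(i)}(x_{ij}-x_{lj})$ if $j=\sigma(k)$, and $v_{ij}=0$ otherwise. With $\alpha,k_P,k_I>0$, the update is
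$$
x_{ij}^+=x_{ij}-\alpha\big(A_{ij}^\top y_{ij}+k_Pv_{ij}+k_Iz_{ij}\big),\qquad z_{ij}^+=z_{ij}+\alpha v_{ij}.\tag{1}
$$
In the *direct form*, $y_{ij}=A_ix_i-b_i$. In the *filtered form*, which is Algorithm 2 of [1],
$$
y_{ij}^+=y_{ij}+A_{ij}(x_{ij}^+-x_{ij})-\alpha\sum_l(L_c)_{jl}\,y_{il}.
$$
Here $L_c$ is the Laplacian of a connected *inner graph* on the portions. We allow this graph to be weighted. A common weight amounts to rescaling the step size, gains and data in [1].

An initial state is *admissible* if $\sum_iz_{ij}=0$ for all $j$ and, in the filtered form, $\sum_jy_{ij}=A_ix_i-b_i$ for all $i$. The initialization in [1] is admissible. The algorithm is *stable* if, from every admissible state, all estimates converge exponentially to a common LS solution. It is *unstable* if some admissible state produces exponential growth.

**Problem 1.** Find a sweep schedule that guarantees stability for the largest range of parameters.

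The answer is expressed through the normalized gains
$$
g_P:=\alpha k_P\bar\lambda,\qquad g_I:=\alpha^2k_Iq\bar\lambda .
$$

## III. A distributed least squares algorithm with back-and-forth scheduling

### A. Intuition and error dynamics

The integrator in (1) creates a slow oscillation, and sending one portion at a time adds a fast ripple. The data can leave the oscillation undamped while acting on the ripple, which then feeds energy back into the oscillation. Reversal cancels the leading part of this feedback.

To treat both forms together, stack the variables and let $\hat L,\hat L_c$ be the corresponding Kronecker extensions of $L,L_c$.

In the direct form, put $\chi=x$, $E=\operatorname{diag}(A_i)$ and $\hat b=b$. In the filtered form, follow [1] and write
$$
y=\hat Ax-\hat b-\hat L_c^{1/2}\omega,\qquad \omega^+=\omega+\alpha\hat L_c^{1/2}y,
$$
where $\hat A=\operatorname{diag}(A_{ij})$ and $\hat b_{ij}=b_i/q$. Admissibility ensures that $\omega(0)$ exists. Then put $\chi=(x,\omega)$ and $E=[\hat A,\ -\hat L_c^{1/2}]$.

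In both forms, $x=B^\top\chi$ for a coordinate injection $B$. We have $\|E\|^2=\max_i\|A_i\|^2$ in the direct form and $\|E\|^2\le\max_{ij}\|A_{ij}\|^2+\|L_c\|$ in the filtered form.

The minimizers of $\|E\chi-\hat b\|^2$ subject to $\hat LB^\top\chi=0$ are states in which all agents hold the same LS solution. Indeed, in the filtered form, minimizing over $\omega$ leaves the LS objective divided by $q$. A minimizer and its Lagrange multiplier give an equilibrium with $z\in\operatorname{ran}\hat L$.

Let $H=\alpha E^\top E$, $\beta=\alpha k_P$ and $\gamma=\alpha^2k_I$. Deviations from this equilibrium satisfy
$$
\chi^+=(I-H)\chi-B(\beta v+\alpha k_Iz),\qquad z^+=z+\alpha v,\qquad v=\hat LS(k)x,\tag{2}
$$
where $S(k)$ projects onto portion $\sigma(k)$ and commutes with $\hat L$. The transfer matrix from $-v$ to $x$ is
$$
\mathcal G(\zeta)=B^\top f_H(\zeta)B,\qquad f_\eta(\zeta):=\frac{\beta(\zeta-1)+\gamma}{(\zeta-1)(\zeta-1+\eta)},\tag{3}
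$$
where $f_H$ is defined by the spectral theorem.

We use three step-size conditions that do not involve the schedule:
$$
\alpha\|E\|^2\le\tfrac12,\qquad 4\alpha k_I\le k_P,\qquad g_P\le\tfrac12.\tag{4}
$$

### B. Convergence guarantee

**Theorem 1.** *Under the back-and-forth schedule, both forms are stable whenever (4) holds and*
$$
g_I\le\tfrac1{30}\sqrt{g_P},\qquad\text{that is,}\qquad \alpha^3\le\frac{k_P}{900\,k_I^2\,\bar\lambda\,q^2}.\tag{5}
$$

The proof uses time reversal as an indefinite inner product, in the spirit of Krein's theory of periodic systems [10].

*Proof.* Let $\mathcal K=\ker E\cap\ker(\hat LB^\top)$. Since $v,z\in\operatorname{ran}\hat L$, the component of $\chi$ in $\mathcal K$ is constant, and it only selects a minimizer. It therefore suffices to show that the period map $\Phi$ of (2) is Schur on $\mathcal K^\perp\times\operatorname{ran}\hat L$.

*Step 1: Reduction to the unit circle.* As $\alpha\to0$, we have $(\Phi-I)/(2q\alpha)\to\bar M$, where $\bar M$ generates the flow
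$$
\dot\chi=-\big(E^\top E+\tfrac{k_P}{q}B\hat LB^\top\big)\chi-k_IBz,\qquad \dot z=\tfrac1q\hat LB^\top\chi .
$$
Along this flow, $\|\chi\|^2+qk_Iz^\top\hat L^\dagger z$ has negative derivative unless $\chi=0$. Moreover, $\chi\equiv0$ forces $z=0$. Thus $\bar M$ is Hurwitz by LaSalle's principle, and $\Phi$ is Schur for small $\alpha$.

Conditions (4) and (5) persist when $\alpha$ decreases. By continuity, it remains to show that they exclude eigenvalues of modulus one.

*Step 2: Scalar estimates.* Let $\zeta=e^{\mathrm i\varphi}\ne1$, $\varrho=|\zeta-1|$ and $0\le\eta\le\frac12$. Then
$$
D:=|\zeta-1+\eta|^2=\eta^2+(1-\eta)\varrho^2\ge\varrho^2/2,
$$
and direct calculation gives
$$
\begin{aligned}
D\operatorname{Re}f_\eta&=(\beta-\tfrac\gamma2)\eta-\tfrac12(\beta-\gamma)\varrho^2-\gamma,\\
-D\operatorname{Im}f_\eta&=(\beta-\gamma)\sin\varphi+\tfrac12\gamma\eta\cot\tfrac\varphi2 .
\end{aligned}\tag{6}
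$$
Since $\gamma\le\beta/4$, these identities and differentiation of (3) yield
$$
-\operatorname{Re}f_\eta\le\beta+\frac\gamma D,\qquad
-\operatorname{Im}f_\eta\ge\frac{\beta\sin\varphi}{2D}\quad(0<\varphi<\pi),\qquad
\Big|\frac{df_\eta}{d\varphi}\Big|\le\frac{2\beta}{\varrho^2}+\frac{4\gamma}{\varrho^3}.\tag{7}
$$

*Step 3: An energy inequality.* Suppose that (2) has a nonzero solution that is multiplied by $e^{2q\mathrm i\theta}$ in each period. After conjugation, we may assume $0\le\theta\le\pi/(2q)$. Expand
$$
u(k):=e^{-\mathrm i\theta k}v(k)=\sum_{m=-q+1}^{q}u_me^{\mathrm i\varphi_mk},\qquad\varphi_m=\pi m/q,
$$
with indices taken modulo $2q$. Write $G(\varphi)=\mathcal G(e^{\mathrm i\varphi})$. The corresponding coefficients of $x$ are $-G(\theta+\varphi_m)u_m$, except when $\theta=m=0$. If $\theta=0$, periodicity of $z$ gives $u_0=0$.

First suppose that $u=0$. Then $\theta=0$, and $\chi,z$ are constant. Every portion is transmitted, so $\hat LB^\top\chi=0$. Multiplying $H\chi+\alpha k_IBz=0$ by $\chi^*$ gives $H\chi=0$. Hence $z=0$ and $\chi\in\mathcal K\cap\mathcal K^\perp$, a contradiction.

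We may therefore normalize $\sum_m\|u_m\|^2=1$. Each portion of $u$ is nonzero at most twice per period, so Cauchy–Schwarz gives
$$
\|u_m\|^2\le1/q\quad\text{for every }m.\tag{8}
$$
For $m\ne0$ and $|\varphi-\varphi_m|\le\theta$, we have $\varrho\ge\varrho_m:=(2|m|-1)/q$. Also,
$$
\sum_{m\ne0}\varrho_m^{-2}\le\tfrac52q^2,\qquad\sum_{m\ne0}\varrho_m^{-3}\le\tfrac52q^3.\tag{9}
$$
Let $\langle\cdot,\cdot\rangle$ be the inner product averaged over a period. Every $2q$-periodic sequence $u'$ with $u'(k)\in\operatorname{ran}(\hat LS(k))$ satisfies
$$
\langle u',\hat L^\dagger u\rangle=\langle u',e^{-\mathrm i\theta k}x\rangle.\tag{10}
$$
Take $u'=u$ and use (7)–(9). This gives
$$
1/\bar\lambda\le\beta+5\gamma q+\gamma Y,\tag{11}
$$
where $Y=\|(e^{\mathrm i\theta}-1+H)^{-1}Bu_0\|^2$ if $\theta>0$, and $Y=0$ if $\theta=0$.

*Step 4: Time reversal.* Let $\theta>0$. Because $\sigma(-1-k)=\sigma(k)$, we may also take $u'(k)=u(-1-k)$ in (10). Reversal is self-adjoint and commutes with $\hat L^\dagger$, so the left side is real. Consequently,
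$$
\sum_me^{-\mathrm i\varphi_m}u_{-m}^*G(\varphi_m+\theta)u_m
$$
is real. Subtract its conjugate, using $G(\varphi)^*=G(-\varphi)$ and replacing $m$ by $-m$. We obtain
$$
\sum_me^{-\mathrm i\varphi_m}u_{-m}^*\big[G(\varphi_m+\theta)-G(\varphi_m-\theta)\big]u_m=0.
$$
By (7), the term $m=0$ has modulus at least $\beta Y\sin\theta$. By (7)–(9), the other terms have total modulus at most $\theta(10\beta q+20\gamma q^2)$. Since $\theta\le\pi/4$,
$$
Y\le12q+23\gamma q^2/\beta .
$$
This also holds when $\theta=0$. Substituting into (11) and using (4) and (5) gives
$$
1\le g_P+17g_I+23\frac{g_I^2}{g_P}\le\frac12+\frac{17}{30\sqrt2}+\frac{23}{900}<1,
$$
a contradiction. ∎

**Remark 1** (On selection of the parameters). One may take $k_P=1/(2\alpha\bar\lambda)$ and $k_I=1/(50\alpha^2q\bar\lambda)$. The only remaining requirement is then $\alpha\|E\|^2\le\frac12$, which each agent can check on its own data.

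## IV. Limits of scheduling

Throughout this section, the network is a ring and all agents have the same matrix $A_i$. System (2) then splits along the eigenvectors of $L$. We call the copy in which $\hat L$ is replaced by a scalar $\lambda>0$ *mode $\lambda$*. By continuity of the spectral radius, an unstable mode in $(0,4)$ implies instability on all sufficiently long rings.

Put $\epsilon=g_P/g_I=\beta/(\gamma q)$. Condition (4) implies $1/q\le\epsilon/4$.

### A. Arbitrary sweep schedules

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $4\alpha k_I\le k_P$, $g_P\le\frac12$ and*
$$
g_I\ge C\sqrt{g_P}.
$$
*For each form, there is a matrix $A_i$ (with an inner graph in the filtered form) satisfying (4) such that every sweep schedule is unstable on all sufficiently long rings.*

A long schedule can have many resonances, which obstruct a uniform perturbation argument at real $\lambda$. We instead compute the growth rate at complex $\lambda$ and return to real $\lambda$ by subharmonicity. This way of bounding growth rates from below goes back to Herman [11]. The two lemmas used are in Section V.

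*Proof. Step 1: The data.* Use scalar portions. In the direct form, take $\alpha A_i^\top A_i=\eta(I-\Pi)$ with $\eta=1/(8q)$. For each agent,
$$
\mathcal G=f_0\Pi+f_\eta(I-\Pi).
$$
In the filtered form, take $\alpha L_c=\frac14(I-\Pi)$ and $\alpha A_i^\top A_i=\frac{q}{4(q-1)}(I-\Pi)$. Then $\alpha\|A_{ij}\|^2=\frac14$, so (4) holds. With $s=\zeta-1$, eliminating $\omega$ gives
$$
B^\top(s+H)^{-1}B=(s+\tfrac14)\Big[s^2+\tfrac s2+\tfrac{I-\Pi}{16(q-1)}\Big]^{-1}.
$$
Therefore
$$
\mathcal G=\tfrac12(f_0+f_{1/2})\Pi+\tfrac12(f_\eta+f_{1/2-\eta})(I-\Pi),
$$
where $\eta=\frac1{8q}+O(q^{-2})$ is the smaller root of $\eta(\frac12-\eta)=\frac1{16(q-1)}$.

*Step 2: A scalar equation.* Set $\kappa^2=-\gamma q\lambda$ in the direct form and $\kappa^2=-\gamma q\lambda/2$ in the filtered form. Start mode $\lambda$ from zero and add the test signal $1+\kappa k/q$ to the transmitted sample. Call the resulting sample $\mathsf v(k)$, so that $v(k)=\lambda e_{\sigma(k)}\mathsf v(k)$.

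At lag $t\ge1$, the impulse response of $f_0$ is $\beta+\gamma(t-1)$. For $\eta>0$, that of $f_\eta$ is
$$
\gamma/\eta+(\beta-\gamma/\eta)(1-\eta)^{t-1}.\tag{12}
$$
Put $c(k,l)=e_{\sigma(k)}^\top(I-\Pi)e_{\sigma(l)}$ and $h=1/8$. Then
$$
\mathsf v(k)=1+\frac{\kappa k}q+\kappa^2\sum_{l=0}^{k-1}\Big[\frac{k-l-1}{q^2}+\frac{\epsilon'}q+K(k,l)\Big]\mathsf v(l),\tag{13}
$$
where $\epsilon'=\epsilon$ in the direct form, $\epsilon'=\epsilon+2/q$ in the filtered form, and
$$
K=K_0+K_1,\qquad K_0(k,l)=h^{-1}\big(1-e^{-h(k-l)/q}\big)c(k,l).\tag{14}
$$
To describe $K_1$, divide (12) by $\gamma q$. For the small value of $\eta$, the result differs from $h^{-1}(1-e^{-ht/q})$ by $O(\epsilon)$, and the difference has at most two monotone pieces. For $\frac12-\eta$, the result is monotone and $O(\epsilon)$. The constant part of the response of $f_{1/2}$ is included in $\epsilon'$, and the rest is geometric. Thus
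$$
K_1(k,l)=\psi_1(k-l)c(k,l)+\psi_2(k-l),\tag{15}
$$
where $\psi_1$ has supremum and total variation $O(\epsilon)$, and $\sum_t|\psi_2(t)|=O(\epsilon)$.

Define
$$
\xi_1(k)=1+\frac\kappa q\sum_{l<k}\mathsf v(l),\qquad \xi_2(k)=1+\frac\kappa q\sum_{l<k}\xi_1(l),\qquad a_\pm=\frac{\xi_2\pm\xi_1}2,\tag{16}
$$
and $\Lambda_N(\kappa)=\frac qN\ln|a_+(N)|$. Since $a_+(N)$ is a polynomial in $\kappa$, the function $\Lambda_N$ is subharmonic.

Suppose, for a contradiction, that no mode in $(0,4)$ is unstable. At the corresponding imaginary values of $\kappa$, the sequence $a_+$ grows at most polynomially, so $\limsup_N\Lambda_N\le0$.

*Step 3: Choosing a scale.* Let $Q$ be the measure of Lemma 1, and let $J$ be a large integer, to be fixed below. Consider
$$
R=\min\{1,\sqrt{g_I}\}\,J^{-2j},\qquad j=1,\dots,J.
$$
The intervals $(R/J,RJ]$ are disjoint, so one of them has $Q$-mass at most $1/J$. Fix that $R$.

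The hypotheses give $\epsilon\le\min\{1,g_I\}/C$. Hence $\epsilon\le R^2/J$ once $C\ge J^{4J+1}$.

*Step 4: An upper bound.* Let $\mathcal T$ be the triangle in the right half-plane with base $[\mathrm i/2,3\mathrm i/2]$ and base angles $\pi/8$. For $w\in\mathcal T$, put $\kappa=Rw$ and
$$
U_N(w)=R^{-4}\big[\Lambda_N(\kappa)-\operatorname{Re}(\kappa-F_0\kappa^3)\big],\qquad U=\limsup_NU_N,
$$
where $F_0\in[0,\frac12]$ is given by Lemma 2.

The functions $U_N$ are subharmonic, and $U_N\le2R^{-4}$ by Lemma 2(a). Points of the base correspond to modes in $(0,4)$, and the subtracted term vanishes there. Thus $U\le0$ on the base.

Elsewhere, let $\delta=\operatorname{Re}w/|w|$. If $|\kappa|\le c_0\delta$, then Lemma 2(b) and (18) give $U=O(\delta^{-3})$. Otherwise $R^{-4}=O(\delta^{-4})$. In either case,
$$
U(w)\le C_2(\operatorname{Re}w)^{-4}
$$
with an absolute constant $C_2$.

Let $\Psi$ be the Poisson integral in $\mathcal T$ of the function equal to $0$ on the base and to $C_2(\operatorname{Re}w)^{-4}$ on the other sides. The harmonic measure of the boundary within distance $s$ of a corner of angle $\pi/8$ is $O(s^8)$. Therefore $\Psi$ is finite, and $\Psi(w)\to0$ as $w\to\mathrm i$. Subharmonicity and the reverse Fatou lemma give
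$$
U\le\Psi\quad\text{in the interior of }\mathcal T.\tag{17}
$$
The function $\Psi$ depends on none of the parameters.

*Step 5: A lower bound.* With $W$ as in Lemma 2, put $c_1=\frac1{10}\min_{[1/2,400]}W>0$. Fix an interior point $w_0$ so close to $\mathrm i$ that $\operatorname{Re}w_0^4\ge\frac12$ and $\Psi(w_0)<c_1/4$. This is an absolute choice.

At $\kappa=Rw_0$, consider the integrand in (19). It is $O(J^{-2})$ for $\nu\le R/J$, and it equals $W(\nu)+O(J^{-2})$ for $\nu>RJ$. It is bounded on the remaining interval, whose mass is at most $1/J$. Since $RJ<\frac12$, Lemmas 1 and 2 give
$$
U(w_0)=4\operatorname{Re}(w_0^4)\int_{\nu>RJ}W\,dQ+O(1/J)\ \ge\ c_1/2-O(1/J).
$$
For a sufficiently large absolute $J$, this contradicts (17). ∎

### B. The cyclic schedule

**Proposition 1.** *There is an absolute constant $C$ with the following property. Suppose that $4\alpha k_I\le k_P$, $g_P\le\frac12$ and*
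$$
g_I\ge C\min\{g_P^{2/3},(\ln q)^{-2}\}.
$$
*Then, for some data satisfying (4), the cyclic direct form is unstable on all sufficiently long rings.*

A related logarithmic loss is known for successive over-relaxation [12].

*Proof.* Use portions in $\mathbb R^2\cong\mathbb C$. Let $\alpha A_i^\top A_i$ be the Hermitian circulant matrix with eigenvalue $\eta_m\in[0,\frac12]$ on $(e^{-2\pi\mathrm imj/q})_j$. Expanding $e_{\sigma(k)}$ in these vectors shows that mode $\lambda$ has a solution with samples $\zeta^k$, $|\zeta|>1$, whenever
$$
\Sigma(\zeta):=\frac1q\sum_{m\bmod q}f_{\eta_m}(\zeta e^{2\pi\mathrm im/q})=-\frac1\lambda .
$$
Write $\zeta=e^{\mathrm i\theta/q}$ with $0<\theta\le1$. If all $\eta_m$ vanish, then $\Sigma$ equals
$$
\Sigma_0=\frac{\beta-\gamma}{e^{\mathrm i\theta}-1}-\frac{\gamma q}{4\sin^2(\theta/2)}.
$$
We keep $\eta_0=0$, so $\operatorname{Im}\Sigma\to-\infty$ as $\theta\to0$. It suffices to find $\theta_0$ with $\operatorname{Im}\Sigma>0$ at $\theta_0$ and $\operatorname{Re}\Sigma<-\frac14$ on $(0,\theta_0]$. Indeed, the intermediate value theorem on a slightly larger circle then gives an unstable mode in $(0,4)$.

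First let $g_I\ge Cg_P^{2/3}$. Then $\epsilon$ and $\epsilon^2/g_I$ are small. Take $\eta_{-1}=1/q$ and all other $\eta_m=0$. With $s=\mathrm i(\theta-2\pi)$,
$$
\Sigma-\Sigma_0=\gamma q\Big[\frac1{s(s+1)}-\frac1{s^2}+O(\epsilon)\Big].
$$
The bracket is bounded, and its imaginary part exceeds a positive absolute constant. Thus a large constant multiple of $\epsilon$ serves as $\theta_0$.

Now let $g_I\ge C(\ln q)^{-2}$. Since $g_I\le q/8$, the number $q$ is large. Take $\eta_m=\frac12$ for $1\le m\le q/4$ and $\eta_m=0$ otherwise. By (6) and $f_{1/2}=2\gamma/(\zeta-1)+O(\beta)$,
$$
\operatorname{Im}(f_{1/2}-f_0)=\tfrac12(\beta-3\gamma)\cot\tfrac\varphi2+O(\beta),\qquad
\operatorname{Re}(f_{1/2}-f_0)=\gamma\varrho^{-2}+O(\beta).
$$
Summing shows that $\operatorname{Im}(\Sigma-\Sigma_0)$ is at least a positive constant times $\beta\ln q$, while $\operatorname{Re}(\Sigma-\Sigma_0)=O(\beta+\gamma q)$. Thus a large constant multiple of $1/\ln q$ serves as $\theta_0$. ∎

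**Corollary 1.** *Fix $k_P,k_I$. Let $\alpha^*(\sigma)$ be the supremum of the numbers $\bar\alpha$ such that the direct form is stable for all $\alpha<\bar\alpha$, all rings, and all data with $\|A_i\|\le1$. As $q\to\infty$, with constants depending on the gains,*
$$
\sup_{\text{sweep schedules }\sigma}\alpha^*(\sigma)=\Theta(q^{-2/3}).
$$
*The back-and-forth schedule attains this order, and the cyclic schedule does not.*

*Proof.* Theorem 1 gives the lower bound. Apply Theorem 2 at a large multiple of $q^{-2/3}$, and the first case of Proposition 1 at a large multiple of $q^{-3/4}$. For large $q$, condition (4) holds, and both examples satisfy $\|A_i\|^2\le1/(\alpha q)\le1$. ∎

**Remark 2** (On the scope of optimality). Theorem 2 concerns guarantees that are uniform over the data, the ring length and the inner graph. A particular instance may tolerate larger gains. The rank deficiency of the examples is inessential, since instability survives small perturbations of $A_i$.

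## V. Technical results

### A. The unavoidable ripple of a schedule

Define $d(0)=0$ and $d(k+1)-d(k)=(I-\Pi)e_{\sigma(k)}$. This sequence is periodic and vanishes at the start of each sweep. Its entries lie in $[-1,1]$.

Write $d(k)=\sum_\varphi d_\varphi e^{\mathrm i\varphi k}$. Let $Q$ be the measure that places mass $\|d_\varphi\|^2/q$ at $\nu=2q|\sin(\varphi/2)|$.

**Lemma 1.** *For every sweep schedule, $Q$ has total mass at most $1$, and $Q([\frac12,400])\ge\frac1{40}$.*

*Proof.* The first claim follows from Parseval's identity.

In $t\le q$ consecutive iterations, each portion is sent at most twice, and the counts sum to $t$. Put $\tau=t/q$. Then $\|d(k+t)-d(k)\|^2/q$, which is the variance of these counts, lies in $[\tau-\tau^2,2\tau]$. Averaging over $k$ gives
$$
\tau-\tau^2\le\int4\sin^2(\varphi t/2)\,dQ\le2\tau .
$$
For $t=\lfloor q/2\rfloor$, the left side is at least $2/9$, and the integrand is at most $\min\{4,\nu^2/4\}$. Hence
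$$
Q(\nu>\tfrac12)\ge\tfrac14\big(\tfrac29-\tfrac1{16}\big)>0.039 .
$$
Next, average the upper bound over $0\le t<t_0:=\lceil q/100\rceil$. The averaged integrand is at least $2-4q/(t_0\nu)$, which is at least $1$ when $\nu\ge400$. Therefore $Q(\nu\ge400)\le(t_0-1)/q\le0.01$. ∎

### B. The growth rate at complex gains

For $\kappa$ in the right half-plane, put $r=|\kappa|$ and $\delta=\operatorname{Re}\kappa/r$. For real $\nu$, expanding the squared modulus gives
$$
|\kappa^2+\nu^2|\ge\delta(r^2+\nu^2).\tag{18}
$$

**Lemma 2.** *Consider (13)–(16), with $1/q\le\epsilon\le r^2$ and $0\le\epsilon'\le2\epsilon$. There is an absolute constant $c_0>0$ such that the following hold.*

*(a) If $r\le c_0$, then $\Lambda_N(\kappa)\le1$ for all $N$.*

*(b) If $r\le c_0\delta$, then*
$$
\limsup_N\Lambda_N(\kappa)=\operatorname{Re}\Big[\kappa-F_0\kappa^3+4\kappa^4\!\int\!\Big(W(\nu)-\frac{\kappa^2}{\kappa^2+\nu^2}\Big)dQ\Big]+O\Big(\epsilon r^2+\frac{r^5}{\delta^3}\Big),\tag{19}
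$$
*where*
$$
F_0=\frac12\int\frac{\nu^2}{h^2+\nu^2}\,dQ,\qquad W(\nu)=\frac{h^2(h^2+3\nu^2)}{(h^2+\nu^2)^2}.
$$

*Proof. Step 1: Kernel bounds.* In either variable, the entries of $c(k,l)$ over a sweep have sum zero and absolute sum at most $2$. By (14), (15) and summation by parts, every row and column of $K$ has two properties:

- its absolute sum over $q$ consecutive entries is $O(1)$;
- its sum over any interval is $O(1)$.

For $K_1$, both bounds are $O(\epsilon)$. A second summation by parts shows that, for any sequence $\phi$ on an interval,
$$
\Big|\sum_lK(k,l)\phi(l)\Big|=O\big(\sup|\phi|+\operatorname{Var}\phi\big),\tag{20}
$$
where $\operatorname{Var}$ denotes total variation. The same bound holds for columns, and for $K_1$ with an additional factor $\epsilon$.

Put $\rho=\mathsf v-\xi_2$. Equations (13) and (16) become
$$
\begin{aligned}
a_\pm(k+1)&=(1\pm\kappa/q)a_\pm(k)\pm\tfrac{\kappa}{2q}\rho(k),\\
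\rho&=\epsilon'\kappa(a_+-a_--1)+\kappa^2K(a_++a_-+\rho),
\end{aligned}\tag{21}
$$
with $a_+(0)=1$ and $a_-(0)=\rho(0)=0$. Here $K$ acts on the values at times $0\le l<k$. For small $r$, induction using the absolute-sum bound gives $|a_\pm(k)|,|\rho(k)|\le e^{k/q}$. This proves (a).

*Step 2: The component $a_+$ dominates.* We claim that
$$
|\rho(k)|\le Mr^2|a_+(k)|,\qquad M=C_1/\delta,\tag{22}
$$
for a large absolute $C_1$, provided that $c_0$ is then chosen small enough.

Assume (22) before time $k$. For $l<k$,
$$
q\log\frac{a_+(l+1)}{a_+(l)}=\kappa+\frac{\kappa\rho(l)}{2a_+(l)}+O(r^2/q)=\kappa+O(Mr^3).\tag{23}
$$
Since $Mr^3\le C_1c_0^2\delta r$, it follows that
$$
|a_+(l)/a_+(l')|\le\mu^{l'-l}\quad(l\le l'\le k),\qquad\mu=e^{-\delta r/(2q)} .
$$
In particular, $|a_+(k)|\ge1$.

Because $|1-\kappa/q|\le1$, equation (21) gives $|a_-(l)|=O(Mr^2/\delta)|a_+(l)|$ for $l\le k$. The increments of $a_-$ are $O(Mr^3/(\delta q))|a_+(l)|$, and those of $a_+$ are $O(r/q)|a_+(l)|$.

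Apply (20) to $a_\pm$ and the absolute-sum bound to $\rho$. At time $k$, this gives
$$
\frac{Ka_+}{a_+}=O(\delta^{-1}),\qquad\frac{Ka_-}{a_+}=O(Mr^2\delta^{-2}),\qquad\frac{K\rho}{a_+}=O(Mr\delta^{-1}).\tag{24}
$$
Thus $|\rho(k)|\le C'r^2\delta^{-1}(1+C_1c_0)|a_+(k)|$, with $C'$ independent of $C_1$. Taking $C_1=2C'$ and $c_0\le1/C_1$ closes the induction.

*Step 3: Averaging.* The last estimate in (24) improves after averaging. We have
$$
\sum_{k<N}\frac{(K\rho)(k)}{a_+(k)}=\sum_{l<N}\frac{\rho(l)}{a_+(l)}\sum_{l<k<N}K(k,l)\frac{a_+(l)}{a_+(k)}=O(Nr^2\delta^{-2}),
$$
because each inner sum is $O(\delta^{-1})$ by the column version of (20). Also, $K_1a_+/a_+=O(\epsilon/\delta)$.

For the main term, fix $k$ and put $\Delta(t)=a_+(k-t)/a_+(k)-e^{-\kappa t/q}$. By (23),
$$
\Delta(t)=O(Mr^3t/q)\mu^t,\qquad\Delta(t+1)=e^{-\kappa/q}\Delta(t)+O(Mr^3/q)\mu^t .
$$
Hence $\Delta(0)=0$ and $\operatorname{Var}\Delta=O(r^2\delta^{-3})$. By (20), replacing the ratios in $K_0a_+/a_+$ by $e^{-\kappa t/q}$ costs $O(r^2\delta^{-3})$.

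Insert (21) into (23) and average. Writing $\bar c(t)$ for the period average of $c(k,k-t)$, we obtain
$$
\limsup_N\Lambda_N=\operatorname{Re}\Big[\kappa+\frac{\kappa^3}{2h}\big(P(\kappa)-P(\kappa+h)\big)\Big]+O(\epsilon r^2+r^5\delta^{-3}),\tag{25}
$$
where $P(s)=\frac12\bar c(0)+\sum_{t\ge1}\bar c(t)e^{-st/q}$.

*Step 4: Spectral form.* The number $c(k,l)$ is the inner product of the increments of $d$ at times $k$ and $l$. Therefore $\bar c(t)=q^{-1}\int\nu^2\cos(\varphi t)\,dQ$. Summing the geometric series gives
$$
P(s)=\int\frac{q\sinh(s/q)\,\nu^2}{4q^2\sinh^2(s/(2q))+\nu^2}\,dQ .
$$
By (18) and $1/q\le r^2$, for $s\in\{\kappa,\kappa+h\}$,
$$
P(s)=\int\frac{s\nu^2}{s^2+\nu^2}\,dQ+O(r^2).
$$
The last integrand has derivative $1-W(\nu)$ at $s=h$. Its second derivative is bounded near $h$, uniformly in $\nu$. Hence
$$
P(\kappa)-P(\kappa+h)=-2hF_0+\kappa\int\Big(W(\nu)-\frac{\kappa^2}{\kappa^2+\nu^2}\Big)dQ+O(r^2).
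$$
Substituting this into (25), with $h=1/8$, proves (19). ∎

## VI. Conclusion

Reversing every second sweep requires no additional communication. Under the basic conditions (4), it guarantees convergence for $g_I\le\sqrt{g_P}/30$, and no sweep schedule improves this worst-case range by more than an absolute constant. We have not determined the best constant or the convergence rates. Schedules that transmit different portions at different frequencies also remain open.
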